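\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs,framed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\risk}{\mathfrak{M}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\supp}{supp}

\title{Cross-Talk in Sparse Demixing from Nonlinear Observations:\\
The Minimax Rate of Each Component}
\author{Claude}
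\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately \emph{one} of two superposed sparse vectors
can be estimated from $y_i=g(\inner{a_i}{\Phi w^*+\Psi z^*})+e_i$,
$i\le m$, with Gaussian $a_i$ and a unit-norm mixture. Take $s_1$ spikes
over a background of $s_2$ DCT atoms, a known link such as $\tanh$ or the
identity, and noise with second moment at most $\sigma^2\le1$. Whenever
$s_1s_2\le cn$ and $m\ge C(s_1+s_2)\log(2n)$, the minimax error for the
spikes is, up to constant factors,
\[
\frac{\sigma}{\sqrt m}\Biggl(\sqrt{s_1H}
+\frac{s_2\sqrt{s_1/n}}{\sqrt{\log\bigl(e+s_1s_2^2/(nH)\bigr)}}\Biggr),
\qquad H=\log\frac{en}{s_1}.
\]
The second term is cross-talk from the background, and no estimator avoids
it. The background therefore costs only a constant factor if and only if
$s_2\lesssim\sqrt{nH\log(es_1)}$. If the spikes are known to occupy the
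first $s_1$ positions, the same statements hold with $H=1$, which locates
the point where the oracle rate becomes impossible. The upper bound holds
for every pair of incoherent bases and does not need symmetric noise. The
lower bound hides a triangular pulse behind a compound Poisson background,
and is proved directly in the nonlinear model, including when $m\ll n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The two parts of a mixture are rarely of equal interest or of equal
complexity. Often a few spikes are wanted, and a much richer background is
a nuisance. We study this situation in the model
\begin{equation}\label{eq:model}
y_i=g(\inner{a_i}{x^*})+e_i,\qquad x^*=\Phi w^*+\Psi z^*,\qquad
i=1,\dots,m,
\end{equation}
where $\Phi,\Psi$ are orthonormal bases of $\R^n$ with coherence at most
$\eps$, $\norm{w^*}_0\le s_1$, $\norm{z^*}_0\le s_2$, and $s=s_1+s_2$.

Takbiri \cite{takbiri}, following Soltani and Hegde \cite{soltani},
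estimates the pair $(w^*,z^*)$. For $\eps s\le1/32$ and symmetric noise of
finite variance, that paper states the rate $\sigma\sqrt{s\log(n)/m}$. It
also states an oracle rate $\sigma\sqrt{s/m}$ when, among other
conditions, the nonzero coefficients of both components are large. Such
bounds charge the spikes for the whole background. They also stop at
$s\asymp1/\eps$, although the decomposition stays unique as long as
$\eps^2s_1s_2$ is small \cite{elad}. We ask how much of this charge is
necessary, over that whole range.

The closest results come from robust statistics, since in the basis $\Psi$
the background is a set of mean shifts. Kotekal and Gao \cite{kotekal}
estimate a scalar mean from $n$ unit-variance Gaussian observations, $k$ of
which are shifted. For $\sqrt n<k\le n/4$ they find the rate
$(k/n)/\sqrt{\log(ek^2/n)}$; they credit Carpentier and Verzelen with an
independent derivation for $k\le cn$. In our terms this is one spike at a
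known position, observed without compression or nonlinearity. Multivariate
means are treated in \cite{dikp}, where dimension reduction separates the
cost of deconvolution from the dimension, and non-Gaussian laws in
\cite{dikl}. For random designs, \cite{dalalyan,dgkpx} bound the error of
a regression vector under corrupted responses. In \eqref{eq:model} the
role of the design is played by the fixed matrix $\Psi^\top\Phi$, which can
concentrate a sparse vector on few coordinates, and this concentration
governs the answer. We know of no earlier sharp componentwise rate for
growing $s_1$, even when $x^*$ is observed directly in Gaussian noise.

\subsection{Contributions}
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Estimator (Sec.~\ref{sec:algorithm}).} We reduce
\eqref{eq:model} to a Gaussian sequence model and run a three-round
tournament. The second round shortens the candidate list so much that the
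last can deconvolve at a frequency which a union bound over all sparse
vectors would not permit.
\item \textbf{Upper bound (Sec.~\ref{ssec:upper}).} We bound the error for
$w^*$ alone, for all bases with $\eps^2s_1s_2\le c_0$
(Theorem~\ref{thm:upper}). When also $\eps s_2\lesssim1$, as in
\cite{takbiri}, the bound does not depend on $s_2$.
\item \textbf{Lower bound (Sec.~\ref{ssec:lower}).} For spikes and the DCT
we prove a matching bound (Theorem~\ref{thm:lower}). It holds for every
$n$, and for each link separately in a class containing $\tanh$.
\item \textbf{Thresholds (Sec.~\ref{ssec:oracle}).} We find the order of
the background sparsity at which the usual sparse rate is lost, and the
order at which the oracle rate is lost (Corollary~\ref{cor:rate}).
\end{enumerate}

Several tools are borrowed. The reduction combines debiasing by sample
splitting \cite{javanmard} with the decomposition of \cite{plan}.
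Estimation by pairwise tests is due to Le~Cam and Birg\'e \cite{birge}.
Maurey's sampling argument was applied to bounded orthonormal systems in
\cite{rudelson}. Fourier methods for mean shifts appear in
\cite{caijin,kotekal}, and priors obtained by polynomial duality in
\cite{lepski}. No proof below relies on a result of \cite{takbiri}.

\section{Problem Formulation}\label{sec:formulation}

\subsection{Model and assumptions}

The letters $c,C$ denote positive constants that depend only on $g$ and
may change from line to line. The same holds for the constants in
$\lesssim$ and $\asymp$. We write $\norm{\cdot}$ for the Euclidean norm,
$\gamma$ for a standard normal variable, and
$\clip_b(t)=\max(-b,\min(t,b))$. Scalar functions act on vectors
coordinatewise.

\begin{assumption}[Sensing and noise]\label{as:sensing}
The $a_i$ are iid $\mathcal N(0,I_n)$, and $m\ge Cs\log(2n)$ for a large
enough $C$. The $e_i$ are iid and independent of the $a_i$, with
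$\E e_i^2\le\sigma^2$, where $0<\sigma\le1$.
\end{assumption}

\begin{assumption}[Link]\label{as:link}
The link $g$ is known, nondecreasing and Lipschitz, and $g'\ge\ell_g>0$
almost everywhere on $[-2,2]$.
\end{assumption}

\begin{assumption}[Incoherence]\label{as:incoh}
The entries of $U=\Psi^\top\Phi$ are at most $\eps$ in absolute value, and
$\chi\coloneqq\eps^2s_1s_2\le c_0$. Here $s_1,s_2\ge1$, and $c_0\le1/48$ is
a small absolute constant.
\end{assumption}

\begin{assumption}[Analytic link; lower bound only]\label{as:analytic}
The link extends holomorphically, with bounded derivative, to a horizontal
strip around the real axis.
\end{assumption}

The identity, $\tanh$, $\arctan$ and the logistic function satisfy both
link assumptions.

\subsection{The componentwise risk}

Fix $p$ with $s_1\le p\le n$. The parameter set is
\[
\Theta=\bigl\{(w,z):\ \norm w_0\le s_1,\ \supp w\subseteq\{1,\dots,p\},\
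\norm z_0\le s_2,\ \norm{\Phi w+\Psi z}=1\bigr\}.
\]
The case $p=n$ is the usual problem. The case $p=s_1$ reveals the support
of $w^*$.

\begin{definition}[Minimax error]
$\risk$ is the infimum of the $r$ for which some possibly randomized
estimator satisfies $\Prob\{\norm{\hat w-w^*}\le r\}\ge0.9$ for every
$(w^*,z^*)\in\Theta$ and every admissible noise law.
\end{definition}

The rate will be expressed through
\begin{equation}\label{eq:params}
H=\log\frac{ep}{s_1},\qquad D=s_1H,\qquad
\Gamma=\eps s_2\sqrt{s_1},\qquad
\Lambda=\log\Bigl(e+\frac{\Gamma^2}{H}\Bigr).
\end{equation}

\section{Algorithm and Reduction}\label{sec:algorithm}

We first remove the link, the compression and the non-Gaussian noise.

\begin{lemma}[Reduction to a sequence model]\label{lem:reduce}
Let Assumptions~\ref{as:sensing}--\ref{as:link} hold. Put
$\sigma_0=C\sigma/\sqrt m$ with $C$ large, $\bar w=w^*/\sigma_0$ and
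$\bar z=z^*/\sigma_0$. From the data and auxiliary randomness one can
compute
\[
X^{(l)}=U\bar w+\bar z+\xi^{(l)}+\eta^{(l)},\qquad l=1,2,3,
\]
where $\xi^{(l)}\sim\mathcal N(0,I_n)$ is independent of
$X^{(1)},\dots,X^{(l-1)}$, and $\max_l\norm{\eta^{(l)}}\le5$ with
probability at least $0.97$.
\end{lemma}

\begin{proof}
Take four disjoint batches of size $m'=\lfloor m/4\rfloor$.

\emph{Pilot.} Let $A$ be the sensing matrix of the first batch. Let
$\hat x$ minimize $\norm{y-g(Ax)}$ over the compact set
$\{\Phi w+\Psi z:(w,z)\in\Theta\}$. For $x$ in this set,
\[
Q_x=\bigl\{a:\ |\inner ax|\le2,\ |\inner a{x^*}|\le2,\
|\inner a{x-x^*}|\ge\tfrac12\norm{x-x^*}\bigr\}
\]
has Gaussian measure at least $1/2$. It is a fixed Boolean combination of
six halfspaces whose normals lie in one of at most $(2n)^s$ subspaces of
dimension at most $s+1$. So the class $\{Q_x\}$ has VC dimension
$O(s\log(2n))$. The expected uniform deviation of empirical frequencies
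is $O(\sqrt{\mathrm{VC}/m'})$ \cite[Thm.~8.3.23]{vershynin}. Hence, with
probability $0.99$, every $Q_x$ contains at least $m'/4$ rows of $A$. In
that case
\[
\tfrac14\ell_g\sqrt{m'}\,\norm{\hat x-x^*}
\le\norm{g(A\hat x)-g(Ax^*)}\le2\norm e .
\]
By Markov's inequality, $\norm{\hat x-x^*}\le80\sigma/\ell_g$ with
probability at least $0.98$.

\emph{Correction.} Condition on the pilot. On each remaining batch put
\[
r_i=y_i-g(\inner{a_i}{\hat x}),\qquad
S=\hat x+\frac1{\mu m'}\sum_ir_ia_i,\qquad
\hat\sigma=\frac{\norm r}{\mu m'},
\]
where $\mu=\E g'(\gamma)\ge\ell_g/2$. Both $x^*$ and $\hat x$ are unit
vectors, so Stein's identity gives $\E S=x^*$. Let $P$ project onto their
span. For a good pilot, $\E[r_i^2(1+\norm{Pa_i}^2)]\le C\sigma^2$. Hence
$\hat\sigma\le\sigma_0$ and $\norm{P(S-x^*)}\le\sigma_0$ with probability
$0.999$.

The $r_i$ depend only on $(Pa_i,e_i)$. On an enlarged probability space we
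may therefore write $(I-P)(S-x^*)=\hat\sigma(I-P)\xi'$, with $\xi'$
standard Gaussian and independent of these variables and of the other
batches. Let $\check\sigma=\min(\hat\sigma,\sigma_0)$, draw a fresh
standard Gaussian $\xi''$, and set
\[
X=\sigma_0^{-1}\Psi^\top\Bigl(S+\sqrt{\sigma_0^2-\check\sigma^2}\,\xi''\Bigr),
\qquad
\xi=\sigma_0^{-1}\Psi^\top\Bigl(\check\sigma\xi'
+\sqrt{\sigma_0^2-\check\sigma^2}\,\xi''\Bigr).
\]
Then $\xi$ is standard Gaussian conditionally on the other batches. On the
events above the remainder satisfies $\norm\eta\le1+\norm{P\xi'}$. Finally,
$\Prob\{\norm{P\xi'}>4\}\le e^{-8}$.
\end{proof}

Let $\cW$ be the set of $s_1$-sparse integer vectors supported in
$\{1,\dots,p\}$. For $w,w'\in\cW$ we always write $h=U(w-w')$. A
\emph{duel} uses weights $v=v(h)$ that are odd in $h$, and a score
$f:\R\to\R$ that is unchanged when $h$ is replaced by $-h$. We say that $w$
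\emph{beats} $w'$ if
\[
T(w,w')=\sum_jv_j\,f\bigl(X_j-\tfrac12(Uw+Uw')_j\bigr)>0 .
\]
An \emph{$r$-champion} of a set is an element that beats every element at
distance greater than $r$ from it. Since $T(w',w)=-T(w,w')$, any two
$r$-champions are within distance $r$.

When $\Gamma>\sqrt D$ we also use
\begin{equation}\label{eq:tuning}
\omega=\tfrac12\min\Bigl(\frac{\Gamma}{\sqrt D},\sqrt\Lambda\Bigr)\ge\tfrac12,
\qquad
\rho=\frac\Gamma\omega=2\max\Bigl(\sqrt D,\frac{\Gamma}{\sqrt\Lambda}\Bigr),
\qquad
\tau=\frac{\chi}{\omega^2}=\frac{\rho^2}{s_2},
\end{equation}
and the deconvolved score
\[
f_\omega(t)=\frac2\omega\int_0^1(1-u)\,\frac{\sin(\omega ut)}{u}\,
e^{\omega^2u^2/2}\,du .
\]

\begin{framed}
\noindent\textbf{Three-round tournament.} The absolute constants
$C_1,C_2,C_3$ are chosen large, in this order.
\begin{enumerate}[leftmargin=2em,itemsep=2pt]
\item Use $X^{(1)}$, $v=h$ and $f=\clip_{1+\norm h_\infty}$. Pick an
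$r_1$-champion $w^1$ of $\cW$, where $r_1=C_1(\sqrt D+\Gamma)$. If
$\Gamma\le\sqrt D$, return $\sigma_0w^1$.
\item Split $\mathcal B=\{w\in\cW:\norm{w-w^1}\le r_1\}$ into the cells of
Lemma~\ref{lem:cells}. Use $X^{(2)}$, $v=\clip_\tau(h)$ and
$f=\clip_{1+\norm h_\infty}$. List one $C_2\rho$-champion from each cell
that has one.
\item Use $X^{(3)}$, $v=h$ and $f=f_\omega$. Return $\sigma_0$ times a
$C_3\rho$-champion of the list.
\end{enumerate}
Choices follow a fixed enumeration of $\cW$. If round 1 or round 3 has no
champion, return $0$.
\end{framed}

\begin{remark}[Why a second round]
Deconvolution at frequency $\omega$ divides the bias $\Gamma$ by $\omega$
and multiplies the noise by $e^{\omega^2/2}$. A union bound over $e^D$
candidates would allow only $\omega^2\asymp\log(e+\Gamma^2/D)$. The short
list replaces $D$ by $H$ in this expression.
\end{remark}

\section{Statistical Recovery Theory}\label{sec:theory}

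\subsection{Geometry}

Differences of elements of $\cW$ are $2s_1$-sparse, so
\begin{equation}\label{eq:flat}
\norm h_\infty\le\eps\sqrt{2s_1}\,\norm h,\qquad
s_2\norm h_\infty\le\sqrt2\,\Gamma\norm h,\qquad
s_2\norm h_\infty^2\le2\chi\norm h^2 .
\end{equation}
The background can imitate $h$ best when $h$ is concentrated on few
coordinates. The next lemma shows that there are few essentially different
vectors of this kind.

\begin{lemma}[Cells with flat differences]\label{lem:cells}
Let $\Gamma>\sqrt D$. The set $\mathcal B$ has a partition into $N$ cells,
with $\log N\le C\Lambda^4H$ and $C$ depending only on $C_1$, such that any
$w,w'$ in one cell satisfy
\[
\sum_{j:\,|h_j|>\tau}h_j^2\le\rho^2 .
\]
\end{lemma}

\begin{proof}
For $w\in\mathcal B$, the vector $\delta=w-w^1$ has
$\norm\delta_1\le R_1\coloneqq\sqrt{2s_1}\,r_1$, and $\eps R_1\le C\chi$.
Let $U_i$ be the $i$th column of $U$. Let $Y$ equal
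$R_1\operatorname{sign}(\delta_i)U_i$ with probability $|\delta_i|/R_1$,
and $0$ with the remaining probability. Then $\E Y=U\delta$,
$\norm Y_\infty\le\eps R_1$ and $\norm Y\le R_1$. Let $\bar Y$ be the mean
of $M$ independent copies $Y^1,\dots,Y^M$. For $q\ge2$, symmetrization and
Khintchine's inequality give
\begin{align*}
\E\norm{\bar Y-U\delta}_q^q
&\le\Bigl(\frac{2\sqrt q}M\Bigr)^q\sum_j\E\Bigl(\sum_l(Y^l_j)^2\Bigr)^{q/2}\\
&\le\Bigl(\frac{2\sqrt q}M\Bigr)^q(M\eps^2R_1^2)^{q/2-1}MR_1^2
=\eps^{-2}\bigl(2\eps R_1\sqrt{q/M}\bigr)^q .
\end{align*}
Assign to $w$ a value of $\bar Y$ that obeys this bound, and group together
the $w$ with the same value. There are at most $(2p+1)^M$ cells.

Take $q=2+\log s_1$ and $M=\lceil q(4e\eps R_1/\tau)^2\rceil$. Within a
cell, $\norm h_q^q\le\eps^{-2}(\tau/e)^q$. Since
$\tau^2/\eps^2=s_1\rho^2/\omega^2\le4s_1\rho^2$,
\[
\sum_{|h_j|>\tau}h_j^2\le\tau^{2-q}\norm h_q^q
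\le\tau^2\eps^{-2}e^{-q}\le\rho^2 .
\]
Finally, $\Gamma^2/H\ge s_1$ gives $\log s_1\le\Lambda$. Hence
$M\le Cq\omega^4\le C\Lambda^3$ and
$\log(2p+1)\le C(H+\log s_1)\le CH\Lambda$.
\end{proof}

\subsection{Main error bound}\label{ssec:upper}

\begin{lemma}[One duel]\label{lem:duel}
Let $X=U\bar w+\bar z+\xi+\eta$ and fix $w,w'\in\cW$. Suppose that $f$ is
$V$-Lipschitz and that $\bar f(t)=\E f(t+\gamma)$ is $1$-Lipschitz. For
$t>0$, outside an event of probability at most $e^{-t^2/2}$, the bound
$\norm\eta\le5$ implies
\[
T(w,w')\ge\sum_jv_j\bar f(h_j/2)-2s_2\norm v_\infty\norm{\bar f}_\infty
-\norm v\bigl(\norm{w-\bar w}+V(5+t)\bigr).
\]
\end{lemma}

\begin{proof}
The score is evaluated at $h/2+U(\bar w-w)+\bar z+\xi+\eta$. Deleting
$\eta$ changes $T$ by at most $5V\norm v$. What remains is a
$V\norm v$-Lipschitz function of $\xi$. By Gaussian concentration it falls
below its mean by more than $tV\norm v$ with probability at most
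$e^{-t^2/2}$. In the mean, deleting $\bar z$ affects at most $s_2$ terms.
Deleting $U(\bar w-w)$ then costs at most $\norm v\norm{w-\bar w}$.
\end{proof}

\begin{theorem}[Error of one component]\label{thm:upper}
Under Assumptions~\ref{as:sensing}--\ref{as:incoh}, for every
$(w^*,z^*)\in\Theta$, the output of the tournament satisfies
\[
\norm{\hat w-w^*}\le\frac{C\sigma}{\sqrt m}
\Bigl(\sqrt D+\frac{\Gamma}{\sqrt\Lambda}\Bigr)
\]
with probability at least $0.94$.
\end{theorem}

\begin{proof}
Constants in this proof are absolute and do not depend on $c_0$. We discard
the event $\max_l\norm{\eta^{(l)}}>5$. We then show that each round fails
with probability at most $0.01$, given the earlier rounds.

Let $w^\circ\in\cW$ be obtained by rounding $\bar w$, so that
$\norm{w^\circ-\bar w}\le\sqrt D$. Summing over supports,
\[
\sum_{w'\in\cW}e^{-\norm{w'-w^\circ}^2/576}
\le\binom p{s_1}\Bigl(\sum_{k\in\mathbb Z}e^{-k^2/576}\Bigr)^{s_1}
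\le e^{CD}.
\]
Consequently, for $C'$ large,
\begin{equation}\label{eq:union}
\sum_{w'\in\cW:\ \norm{w'-w^\circ}>C'\sqrt D}
e^{-\norm{w'-w^\circ}^2/288}\le0.01 .
\end{equation}

\emph{Round 1.} For $f=\clip_{1+\norm h_\infty}$ we have $V=1$. The
function $\bar f$ is odd, and $\bar f'(t)\ge\Prob\{|\gamma|\le1\}\ge2/3$
for $|t|\le\norm h_\infty$. Apply Lemma~\ref{lem:duel} with
$t=\norm h/12$. By \eqref{eq:flat} and $\chi\le1/48$,
\[
T(w^\circ,w')\ge\norm h\bigl(\tfrac16\norm h-3\Gamma-6\sqrt D\bigr).
\]
By \eqref{eq:union}, $w^\circ$ is an $r_1$-champion except with probability
$0.01$. Then $\norm{w^1-w^\circ}\le r_1$, which proves the theorem if
$\Gamma\le\sqrt D$. Assume from now on that $\Gamma>\sqrt D$.

\emph{Round 2.} Now $w^\circ\in\mathcal B$. Let $w'$ lie in its cell, with
$\norm h\ge2\rho$. By \eqref{eq:flat}, $\norm h_\infty\le C\chi\le C$, so
$2s_2\norm v_\infty\norm{\bar f}_\infty\le Cs_2\tau=C\rho^2$. By
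Lemma~\ref{lem:cells},
\[
\sum_jv_j\bar f(h_j/2)\ge\tfrac13\sum_{|h_j|\le\tau}h_j^2
\ge\tfrac16\norm h^2 .
\]
Since $\norm v\le\norm h$, the choice $t=\norm h/12$ gives
\[
T(w^\circ,w')\ge\tfrac1{12}\norm h^2-C\rho^2-6\sqrt D\,\norm h .
\]
By \eqref{eq:union}, $w^\circ$ is a $C_2\rho$-champion of its cell except
with probability $0.01$. The list then contains some $w^2$ with
$\norm{w^2-\bar w}\le C\rho$.

\emph{Round 3.} For $f=f_\omega$ we can take
$V=e^{\omega^2/2}\le e^{\Lambda/8}$. The identity
$\E\sin(\lambda(t+\gamma))=e^{-\lambda^2/2}\sin\lambda t$ gives
\[
\bar f'(t)=2\int_0^1(1-u)\cos(\omega ut)\,du
=\Bigl(\frac{\sin(\omega t/2)}{\omega t/2}\Bigr)^2 .
\]
So $\bar f$ is odd, nondecreasing, $1$-Lipschitz and bounded by
$\pi/\omega$. It also satisfies $\bar f(t/2)\ge\frac13\min(t,1/\omega)$ for
$t\ge0$. Using \eqref{eq:flat} and $\chi=\eps\sqrt{s_1}\,\Gamma$,
\[
\sum_jh_j\bar f(h_j/2)
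\ge\frac{\norm h^2}3\min\Bigl(1,\frac1{\omega\norm h_\infty}\Bigr)
\ge\frac{\norm h}3\min\Bigl(\norm h,\frac\rho{2\chi}\Bigr),
\qquad
2s_2\norm h_\infty\norm{\bar f}_\infty\le9\rho\norm h .
\]
Take $t=\sqrt{2\log(100N)}$. Since $\Gamma^2\ge H$, we have
$\sqrt H\le2\Gamma e^{-\Lambda/2}$. Therefore
\[
V(5+t)\le Ce^{\Lambda/8}\Lambda^2\sqrt H
\le C\Gamma/\sqrt\Lambda\le C\rho .
\]
Except with probability $0.01$, every $w'$ in the list then satisfies
\[
T(w^2,w')\ge\norm h\Bigl(\tfrac13\min\Bigl(\norm h,\frac{\rho}{2\chi}\Bigr)
-C\rho\Bigr).
\]
For $C_3$ large and $c_0$ small, $w^2$ is a $C_3\rho$-champion. The chosen
champion is thus within $C\rho$ of $\bar w$. Multiplying by $\sigma_0$
completes the proof.
\end{proof}

\subsection{Lower bound}\label{ssec:lower}

In this subsection $\Phi=I$, $\eps=\sqrt{2/n}$, and $\Psi$ is the DCT basis
\[
\psi_0(i)=n^{-1/2},\qquad
\psi_j(i)=\eps\cos\frac{\pi j(i-\frac12)}n\qquad(1\le j<n,\ 1\le i\le n).
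\]
The noise is $\mathcal N(0,\sigma^2)$, and $\kappa=\sigma/\sqrt m$.

We construct a path of priors along which a pulse grows in $w$, while
sparse random jumps in $z$ cancel its effect to high order. The
construction is needed only when
\begin{equation}\label{eq:regime}
\Gamma^2\ge C_0D .
\end{equation}
It uses a small constant $c_1\le1$, chosen first, and the large constant
$C_0$, chosen second. Both depend only on $g$. Put
\[
d=\lceil\Lambda\rceil,\qquad b=c_1\sqrt d .
\]
Condition \eqref{eq:regime} gives $n^2\ge s_2^2\ge C_0n/2$ and
$\Lambda\ge\log C_0$. Thus $m\ge s_2\ge\sqrt n$, and both $n$ and $d$ are as
large as we wish. Also $d\le C\log(2n)$, because $\Gamma^2\le s_2\le n$.

\begin{lemma}[Jumps that cancel a drift]\label{lem:nu}
There is an odd, finitely supported signed measure $\nu$ on $[-b,b]$, of
total variation at most $d/b$, such that
$\cJ f\coloneqq f'(0)+\int f\,d\nu$ vanishes on polynomials of degree at
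most $d$. If $f$ is holomorphic near the disc $|t|\le10b$, then
\begin{equation}\label{eq:cauchy}
|\cJ f|\le\frac{e^{-2d}}{2\pi}\int_0^{2\pi}|f(10be^{\mathrm i\phi})|\,d\phi .
\end{equation}
\end{lemma}

\begin{proof}
Bernstein's inequality says that $|f'(0)|\le(d/b)\max_{[-b,b]}|f|$ for
polynomials of degree at most $d$. The dual unit ball of this
finite-dimensional normed space is the convex hull of the signed point
evaluations. This gives $\nu$. Replacing $\nu$ by its odd part preserves
the identity and the bound on the total variation.

By Cauchy's formula, the $k$th Taylor coefficient of $f$ is at most
$(10b)^{-k}$ times the mean of $|f|$ on the circle. It remains to note that
$(d/b)\sum_{k>d}10^{-k}\le e^{-2d}$ for large $d$.
\end{proof}

\paragraph{Pulses.}
Let $r=\lceil s_1/2\rceil$, $K=\lfloor p/s_1\rfloor$ and
$i_k=(k-1)s_1+r$. The triangles $\delta^k_i=(1-|i-i_k|/r)_+$, for
$1\le k\le K$, are $s_1$-sparse with disjoint supports in $\{1,\dots,p\}$.
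They have a common norm, with $\norm{\delta^k}^2\ge s_1/3$. For $j\ge1$,
\[
\inner{\psi_j}{\delta^k}=\psi_j(i_k)F_r(\pi j/n),\qquad
F_r(t)=\sum_{|l|<r}\Bigl(1-\frac{|l|}r\Bigr)\cos lt .
\]
The Fej\'er kernel satisfies $0\le F_r\le r$ and
$\sum_{j=0}^{2n-1}F_r(\pi j/n)=2n$. By symmetry,
$\sum_{j=1}^{n-1}F_r(\pi j/n)\le n$. Fix $k$ and define, for $1\le j<n$,
\[
\alpha=\frac{\eps s_2b}{200d},\qquad
v_j=\alpha\inner{\psi_j}{\delta^k},\qquad
\bar v_j=\alpha\eps F_r(\pi j/n)\ge|v_j| .
\]
The envelope $\bar v$ does not depend on $k$. It satisfies
$\norm{\bar v}_1\le2\alpha/\eps$ and
$\norm{\bar v}_\infty\le\alpha\eps s_1$. Using $b^2\le d$ and
$\eps^2s_1\le1/s_2\le n^{-1/2}$, we obtain
\begin{equation}\label{eq:v}
\frac db\norm{\bar v}_1\le\frac{s_2}{100},\qquad
\norm{\bar v}^2\le\frac{\Gamma^2}{2d},\qquad
\norm{\bar v}_\infty^2\le\frac{\Gamma^2}{\sqrt n}.
\end{equation}

\paragraph{Priors.}
For $\theta\in[0,1]$, let $Z_j$ be the sum of the points of a Poisson
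process with the nonnegative intensity $\bar v_j|\nu|+\theta v_j\nu$,
independently over $1\le j<n$. Put $\zeta_j=\theta v_j+Z_j$ and
\[
x(\zeta)=\frac1R\Bigl(\psi_0+\kappa\sum_{j\ge1}\zeta_j\psi_j\Bigr),
\qquad R=\sqrt{1+\kappa^2\norm\zeta^2}.
\]
This unit vector equals $w+\Psi z$, where
\[
w=\frac{\kappa\theta\alpha\delta^k}R,\qquad
z_j=\frac{\kappa Z_j}R\quad(j\ge1),\qquad
z_0=\frac1R-\inner{\psi_0}w .
\]
Let $\Prob_{k,\theta}$ be the resulting law of the data. At $\theta=0$ it
does not depend on $k$, and we call it $\Prob_0$.

Since $\nu(\R)=0$, \eqref{eq:v} bounds the expected total number of Poisson
points by $s_2/100$. Since $\int t\,d\nu=-1$ and $|\nu|$ is even,
$\E\zeta_j=0$. Hence
$\kappa^2\E\norm\zeta^2\le\kappa^2b^2s_2/100\le0.01$. Markov's inequality
gives
\begin{equation}\label{eq:inclass}
\Prob\{(w,z)\in\Theta\text{ and }R\le2\}\ge0.98 .
\end{equation}
Moreover $\E|\zeta_j|\le2d\bar v_j$, so
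\begin{equation}\label{eq:l1}
\sum_j|v_j|\,\E|\zeta_j|\le\Gamma^2 .
\end{equation}

\begin{lemma}[Rare events grow slowly]\label{lem:growth}
Let Assumptions~\ref{as:sensing}--\ref{as:analytic} and \eqref{eq:regime}
hold. For any event $E$ determined by the data and independent auxiliary
randomness, $P(\theta)=\Prob_{k,\theta}(E)$ satisfies
\[
P'(\theta)\le Ce^{-d/2}\sqrt H\;P(\theta)\sqrt{\log(1/P(\theta))}+n^{-1/5},
\]
where $C$ does not depend on $C_0$.
\end{lemma}

The proof is in Appendix~\ref{app:score}.

\begin{theorem}[Unavoidable cross-talk]\label{thm:lower}
For spikes and the DCT, under
Assumptions~\ref{as:sensing}--\ref{as:analytic},
\[
\risk\ge\frac{c\sigma}{\sqrt m}\Bigl(\sqrt D+\frac\Gamma{\sqrt\Lambda}\Bigr).
\]
This holds even if the noise is known to be $\mathcal N(0,\sigma^2)$.
\end{theorem}

\begin{proof}
\emph{Noise term.} This part is standard. The sparse Varshamov--Gilbert
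bound provides $M\ge\max(2,e^{cD})$ unit vectors in $\R^p$ that are
$s_1$-sparse and $c$-separated. Scale them to norm $c'\kappa\sqrt D\le1$.
Given such a vector $w$, let $w_\perp$ be its part orthogonal to $\psi_0$.
Add to $w$ the multiple of $\psi_0$ that produces
$x=w_\perp+(1-\norm{w_\perp}^2)^{1/2}\psi_0$. The pair lies in $\Theta$, and
$\norm{x-\psi_0}^2\le2\norm w^2$.

The Kullback--Leibler divergence from the hypothesis $w=0$, $x=\psi_0$ is
at most $Cm\norm w^2/\sigma^2$. This is at most $0.01\log M$ for small
$c'$. Under that condition, every test among the $M+1$ hypotheses has
worst-case error probability at least $0.4$ \cite[Thm.~2.5]{tsybakov}. So
$\risk\ge c\kappa\sqrt D$, which proves the theorem unless
\eqref{eq:regime} holds.

\emph{Cross-talk term.} Assume \eqref{eq:regime}. Suppose that an estimator
has error at most $\varrho<\kappa\alpha\norm{\delta^1}/4$ with probability
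$0.9$ throughout $\Theta$. Let $I_0=\{0\}$ and
$I_k=\{t\kappa\alpha\delta^k:\frac12\le t\le1\}$. The events
$E_k=\{\operatorname{dist}(\hat w,I_k)\le\varrho\}$, $0\le k\le K$, are
disjoint. By \eqref{eq:inclass},
\[
\Prob_0(E_0)\ge0.88,\qquad \Prob_{k,1}(E_k)\ge0.88\quad(k\ge1).
\]
Choose $k\ge1$ with $\Prob_0(E_k)\le1/(8K)$, and let
$P(\theta)=\Prob_{k,\theta}(E_k)$. As $\theta$ runs from $0$ to $1$, $P$
crosses the interval $[\frac18K^{-1/10},\frac12]$. During the crossing,
$\sqrt{\log(1/P)}$ decreases by
\[
\sqrt{\log8+\tfrac1{10}\log K}-\sqrt{\log2}\ge c\sqrt H,
\]
with $c$ absolute. By Lemma~\ref{lem:growth} and $K\le n$, its rate of
decrease there is at most $Ce^{-d/2}\sqrt H+8n^{-1/10}$. For large $C_0$
this is a contradiction. Hence
$\risk\ge\kappa\alpha\norm{\delta^1}/4\ge c\kappa\Gamma/\sqrt\Lambda$.
\end{proof}

\subsection{Thresholds and the oracle rate}\label{ssec:oracle}

\begin{corollary}[Rates]\label{cor:rate}
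For spikes and the DCT, under
Assumptions~\ref{as:sensing}--\ref{as:analytic},
\[
\risk\asymp\frac\sigma{\sqrt m}\Biggl(\sqrt{s_1H}
+\frac{s_2\sqrt{s_1/n}}{\sqrt{\log\bigl(e+s_1s_2^2/(nH)\bigr)}}\Biggr).
\]
Along any sequence of such problems:
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item For $p=n$, we have $\risk=O\bigl(\sigma\sqrt{s_1\log(en/s_1)/m}\bigr)$
if and only if $s_2=O\bigl(\sqrt{n\log(en/s_1)\log(es_1)}\bigr)$.
\item For $p=s_1$, the oracle rate $\risk=O(\sigma\sqrt{s_1/m})$ holds if
and only if $s_2=O\bigl(\sqrt{n\log(es_1)}\bigr)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The formula combines Theorems~\ref{thm:upper} and~\ref{thm:lower}. With
$t=s_2^2/(nH)$, the squared ratio of its second term to its first is
$t/\log(e+s_1t)$. This is bounded exactly when $t=O(\log(es_1))$.
\end{proof}

\begin{remark}[The other component]
For $p=n$, the rate for $z^*$ is obtained by exchanging $s_1$ and $s_2$.
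Theorem~\ref{thm:upper} is symmetric in the bases. In the lower bound,
place the triangles on the frequencies $1,\dots,n-1$ and use a standard
basis vector in place of $\psi_0$. The envelope becomes
$\alpha\eps F_r(\pi(i-\frac12)/n)$, and these kernel values sum to $n$. The
rest of the proof is unchanged. Since $\Gamma\le\sqrt{s_2}$, the larger of
the two rates is of order $\sigma\sqrt{s\log(en/s)/m}$. The order of the
rate stated in \cite{takbiri} is therefore optimal for the pair, and any
gain must concern the sparser component.
\end{remark}

\section{Examples}\label{sec:examples}

\textbf{Three regimes.} The table lists orders of error for $p=n$, in units
of $\sigma/\sqrt m$. Every row allows $m\ll n$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$s_1$ & $s_2$ & pair $(w^*,z^*)$ & $w^*$ without cross-talk &
$w^*$, minimax\\
\midrule
$1$ & $\sqrt n/50$ & $n^{1/4}\sqrt{\log n}$ & $\sqrt{\log n}$ &
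$\sqrt{\log n}$\\
$n^{1/4}$ & $\sqrt n\log n$ & $n^{1/4}\log n$ & $n^{1/8}\sqrt{\log n}$ &
$n^{1/8}\sqrt{\log n}$\\
$1$ & $n^{3/4}$ & $n^{3/8}\sqrt{\log n}$ & $\sqrt{\log n}$ &
$n^{1/4}/\sqrt{\log n}$\\
\bottomrule
\end{tabular}
\end{center}
The first row satisfies the incoherence condition of \cite{takbiri} for
large $n$, and the bound for the spike improves by a factor $n^{1/4}$. The
second row is at the threshold of Corollary~\ref{cor:rate}(a). In the
third, the decomposition is unique, yet cross-talk exceeds the noise term
by a power of $n$.

\textbf{The end of the range.} Assumption~\ref{as:incoh} is needed up to
its constant, by the DCT version of the classical Dirac comb \cite{donoho}.
Let $n=s_1s_2$, and let $x$ be the normalized indicator of
$\{i\le n:i\equiv0\text{ or }1\bmod 2s_2\}$. It has $s_1$ nonzero entries.
Its even extension has period $2s_2$, so $\inner{\psi_j}x=0$ unless $s_1$
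divides $j$. Thus $(x,0)$ and $(0,\Psi^\top x)$ both lie in $\Theta$ when
$p=n$, and $\risk\ge1/2$ for every $m$ and $\sigma$.

\section{Conclusion}\label{sec:conclusion}

The minimax error of one component in spike-plus-DCT demixing is the usual
sparse rate plus a cross-talk term. We have determined both up to
constants, until $s_1s_2$ is within a constant factor of the point where
identifiability can fail. The result concerns known links, unit-norm
mixtures and a fixed confidence level. The matching estimator uses
$s_1,s_2,\sigma$ and exhaustive search. We do not know whether a
polynomial-time method reaches the thresholds of Corollary~\ref{cor:rate},
in particular their factor $\sqrt{\log(es_1)}$.

\appendix

\section{The score along the path}\label{app:score}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
The constants $C$ below do not depend on $c_1$ or $C_0$. We choose $c_1$ so
small that each factor $e^{Cb^2}$ that appears is at most $e^d$. We use
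repeatedly that $e^{-d}\Gamma^2\le H\le\log(en)$.

\emph{Step 1: the derivative.} Let $F(\zeta)$ be the probability of $E$
when the signal is $x(\zeta)$. It is continuously differentiable with
bounded gradient. For a Poisson variable $N$ of mean $\lambda$ and bounded
$\varphi$, we have
$\frac d{d\lambda}\E\varphi(N)=\E[\varphi(N+1)-\varphi(N)]$. Apply this at
each atom of $\nu$, add the contribution of the drift $\theta v$, and use
$\nu(\R)=0$. With $\mathbf e_j$ the $j$th coordinate vector,
\[
P'(\theta)=\sum_jv_j\,\E\,\cJ\bigl[t\mapsto F(\zeta+t\mathbf e_j)\bigr].
\]
Let $A$ be the full sensing matrix, and put
\[
x=x(\zeta),\quad u=Ax,\quad \xi=e/\sigma,\quad A_j=A\psi_j,\quad
\kappa'=\kappa/R,\quad x_j=\inner x{\psi_j}=\kappa'\zeta_j .
\]
Then
\begin{equation}\label{eq:ut}
u^j(t)\coloneqq Ax(\zeta+t\mathbf e_j)
=\frac{u+\kappa'tA_j}{\sqrt{1+2\kappa'tx_j+\kappa'^2t^2}} .
\end{equation}
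The likelihood ratio of $\zeta+t\mathbf e_j$ against $\zeta$ is
$L_j(t)=\mathcal L(\Delta_j(t))$, where
\[
\mathcal L(\Delta)=\exp\bigl(\xi^\top\Delta-\tfrac12\Delta^\top\Delta\bigr),
\qquad \Delta_j(t)=\frac{g(u^j(t))-g(u)}\sigma .
\]
Therefore
\begin{equation}\label{eq:score}
P'(\theta)=\E[\one_EW],\qquad W=\sum_jv_j\,\cJ L_j .
\end{equation}
We will approximate $W$ in $L^1$ by a sub-Gaussian variable.

\emph{Step 2: decoupling and truncation.} Draw an independent
$u'\sim\mathcal N(0,I_m)$ and set $G=A+(u'-u)x^\top$. Given $\zeta$, this is
a standard Gaussian matrix independent of $(u,\xi)$. So the vectors
\[
G_j=G\psi_j=A_j+x_j(u'-u)
\]
are iid standard Gaussian given $(\zeta,u,\xi)$. Define
$\tilde u^j,\tilde\Delta_j,\tilde L_j$ by replacing $(A_j,x_j)$ with
$(G_j,0)$ in \eqref{eq:ut}.

Call a vector in $\R^m$ \emph{tame} if the sum of the fourth powers of its
entries is at most $4m$. A tame vector has Euclidean norm at most
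$\sqrt{2m}$ and entries at most $2m^{1/4}$. By Markov's inequality for the
sixteenth central moment of that sum, a standard Gaussian vector fails to
be tame with probability at most $Cm^{-8}\le Cn^{-4}$. Let $\Omega$ be the
event that $u$, $u'$ and all the $A_j,G_j$ are tame. It does not involve
$\xi$, and $\Prob(\Omega^c)\le Cn^{-3}$.

Write $\E_\xi$ for integration over $\xi$ alone. For real $t$ we have
$\E_\xi L_j(t)=1$. Also
$\E_\xi|L_j'(0)|\le C(\norm{A_j}+\norm u)/\sqrt m$. By Cauchy--Schwarz and
\eqref{eq:v},
\begin{equation}\label{eq:off}
\E[|W|\one_{\Omega^c}]\le C\frac db\norm{\bar v}_1\Prob(\Omega^c)^{1/2}
\le Cn^{-1/2}.
\end{equation}

\emph{Step 3: complex arguments.} Let $t$ be complex with $|t|\le11b$. Then
$\kappa|t|m^{1/4}\le Cn^{-1/8}\sqrt{\log(2n)}$, which is as small as we
wish. From \eqref{eq:ut} we get, coordinatewise,
\begin{align*}
|u^j(t)-u|&\le C\kappa|t|\,(|u|+|A_j|),\\
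|u^j(t)-\tilde u^j(t)|&\le C\kappa|t|\,|x_j|\,(|u|+|u'|+|G_j|),\\
|\tilde u^j(t)-u-\kappa'tG_j|&\le C\kappa^2|t|^2(|u|+|G_j|).
\end{align*}
On $\Omega$, all arguments of $g$ therefore lie in the middle half of its
strip. There $g'$ is bounded, and so is $g''$ by Cauchy's estimate. Hence
$L_j$ and $\tilde L_j$ are holomorphic in $|t|<11b$, and
\begin{gather}
\norm{\Delta_j(t)}+\norm{\tilde\Delta_j(t)}\le C|t|,\qquad
\norm{\Delta_j(t)-\tilde\Delta_j(t)}\le C|t||x_j|,\label{eq:delta}\\
\norm{\tilde\Delta_j(t)-(\kappa't/\sigma)\,g'(u)\odot G_j}
\le C|t|^2/\sqrt m,\label{eq:taylor}
\end{gather}
where $\odot$ is the coordinatewise product. The last bound uses the
fourth-power sums and $\sigma\le1$. The statements about $\tilde\Delta_j$
and $\tilde L_j$ alone require only that $u$ and $G_j$ be tame.

For complex $\Delta$ we have
$\E_\xi|\mathcal L(\Delta)|^2=e^{\norm\Delta^2}$. The derivative of
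$\mathcal L$ at $\Delta$ in the direction $\Delta'$ is
$(\xi-\Delta)^\top\Delta'\,\mathcal L(\Delta)$. Integrate it along the
segment from $\tilde\Delta_j(t)$ to $\Delta_j(t)$. Cauchy--Schwarz and
\eqref{eq:delta} give, on $\Omega$,
\[
\E_\xi|L_j(t)-\tilde L_j(t)|\le C|x_j|e^{Cb^2}\le C\kappa|\zeta_j|e^d .
\]
Define
\[
V_j=\one\{u\text{ and }G_j\text{ are tame}\}\,\cJ\tilde L_j,\qquad
\tilde W=\sum_jv_jV_j .
\]
By \eqref{eq:cauchy}, \eqref{eq:l1} and $\kappa\le n^{-1/4}$,
\begin{equation}\label{eq:on}
\E[|W-\tilde W|\one_\Omega]\le C\kappa e^{-d}\Gamma^2\le CHn^{-1/4}.
\end{equation}

\emph{Step 4: random signs.} Replacing $G_j$ by $-G_j$ turns
$\tilde L_j(t)$ into $\tilde L_j(-t)$. Since $\nu$ is odd, this changes the
sign of $V_j$. So, given $(\zeta,u,\xi)$, the $V_j$ are independent and
symmetric. By \eqref{eq:cauchy}, \eqref{eq:delta} and Minkowski's
inequality, $\E V_j^2\le Ce^{-2d}$. Thus
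\begin{equation}\label{eq:l2}
\E\tilde W^2\le Ce^{-2d}\Gamma^2\le CH .
\end{equation}

Suppose that $\norm\xi\le2\sqrt m$, which fails with probability at most
$e^{-m/2}$. If $u$ and $G_j$ are tame, \eqref{eq:delta} and
\eqref{eq:taylor} give
\[
|\tilde L_j(t)|\le\exp\bigl(|t||\gamma_j|+C|t|^2\bigr),\qquad
\gamma_j=\frac{\kappa'}\sigma\inner{\xi\odot g'(u)}{G_j}.
\]
Given $(\zeta,u,\xi)$, the variable $\gamma_j$ is centered Gaussian with
variance at most $C$. Using \eqref{eq:cauchy} again,
\[
\E[V_j^4\mid\zeta,u,\xi]^{1/4}\le Ce^{-2d}e^{Cb^2}\le Ce^{-d}.
\]
By \eqref{eq:v}, the sum $Q=\sum_jv_j^2V_j^2$ then has conditional mean at
most $Ce^{-d}H$ and conditional variance at most $C(e^{-d}H)^2n^{-1/2}$.
Put $q^2=C'e^{-d}H$ with $C'$ large. Chebyshev's inequality gives
$\Prob\{Q>q^2\}\le Cn^{-1/2}$.

Let $W'=\tilde W\one\{Q\le q^2\}$. Given $(\zeta,u,\xi)$ and all the
$|V_j|$, this is a Rademacher sum of variance at most $q^2$. Hence
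$\E e^{\lambda W'}\le e^{\lambda^2q^2/2}$ for every real $\lambda$.

\emph{Step 5: assembly.} Combining \eqref{eq:off}, \eqref{eq:on} and
\eqref{eq:l2} with Cauchy--Schwarz gives
\[
\E|W-W'|\le Cn^{-1/2}+CHn^{-1/4}
+C\sqrt H\bigl(\Prob(\Omega^c)^{1/2}+\Prob\{Q>q^2\}^{1/2}\bigr)
\le n^{-1/5}
\]
for large $n$. If $P(\theta)>0$, Jensen's inequality gives
$\exp(\lambda\E[W'\mid E])\le e^{\lambda^2q^2/2}/P(\theta)$. Optimizing
over $\lambda$,
\[
\E[\one_EW']\le q\,P(\theta)\sqrt{2\log(1/P(\theta))}.
\]
If $P(\theta)=0$, the left side vanishes and we read the right side as $0$.
The lemma now follows from \eqref{eq:score}.
\end{proof}

\end{document}
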